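# A Single-Inequality Proof of the Sampling Bound for Principled Motif Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

The *PRISM* algorithm of Feldstein, Phillips and Tsamoura finds structural motifs in relational data by sampling random walks. Its main guarantee bounds the number of walks needed to estimate *truncated hitting times* and *path probabilities* to relative accuracy $\varepsilon$. The original proof handles these two quantities by different arguments and ends with an asymptotic approximation.

We prove the bound in a few lines from one observation: a sum of non-negative terms is at least each of its terms. The proof uses the same assumptions and error measure as the original. It covers every non-negative statistic of the sampled path, needs no approximation, and removes one of the two terms in the bound. We also show that two conventions adopted in the original proof, but absent from its printed statement, are necessary for the bound to be true.

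## 1 Introduction

**Motivation** A structure learner looks for logical formulae that describe a relational database. Motif-based learners narrow this search by grouping entities that look alike to a random walk (Kok and Domingos 2010). The grouping is computed from samples, so one has to decide how many walks to run. The main theorem of Feldstein, Phillips, and Tsamoura (2023, Theorem 1), henceforth FPT, says that relative accuracy $\varepsilon$ requires at most

$$
\max\left\{\frac{(L-1)^2}{4\varepsilon^2},\ \frac{P^*(\gamma+\ln P^*)}{\varepsilon^2}\right\} \tag{1}
$$

walks of length $L$. Here $\gamma$ is the Euler–Mascheroni constant, and $P^*\gg1$ is the number of label sequences of length at most $L$.

**Problem** Each term of (1) comes from its own lemma, and the second is derived only approximately. We ask whether one exact argument can replace both lemmas.

The statement also needs some care. FPT's proof assumes a Zipfian path distribution, and it measures the error of each path probability separately. The printed theorem omits the assumption, and the definitions before it refer to the expectation of the largest error over all paths.

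**Contributions** In Section 3, we obtain (1) from a single inequality, in the full generality of FPT's proof and without the condition $P^*\gg1$. In Section 4, we show that (1) becomes false if the Zipfian assumption is simply dropped, or if the error measure is changed to the expected largest error. For the latter measure we give a corrected bound. Section 3 does not depend on Section 4. All proofs are in the Appendix, and Appendix A.1 is the whole proof of the main theorem.

## 2 Preliminaries

Let $\mathcal H$ be a hypergraph whose hyperedges carry $d\ge1$ distinct labels (FPT write $e$ for $d$). A ***database hypergraph*** has one node for each constant of a relational database. It has one hyperedge for each ground atom, joining the constants of the atom and labelled by its predicate. The ***signature*** of a path is its sequence of labels.

Fix a random walk process on $\mathcal H$, a length $L\ge1$, and distinct nodes $v_i,v_j$. The ***outcome*** of a walk from $v_i$ is the signature of its path up to the first visit to $v_j$. If there is no visit within $L$ steps, the outcome is the ***null path***. The ***path distribution*** $P=P^L_{i,j}$ is the law of the outcome. Its support $S$ satisfies

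$$
|S|\le P^*:=1+d+\dots+d^L .
$$

Let $\ell(\sigma)$ be the length of the outcome $\sigma$, with $\ell=L$ for the null path. The ***truncated hitting time*** is $h=\sum_{\sigma\in S}\ell(\sigma)P(\sigma)$. Given $N$ independent walks, we estimate $h$ by the sample mean $\hat h$ of $\ell$, and $P(\sigma)$ by the fraction $\hat P(\sigma)$ of walks with outcome $\sigma$.

Write $H_n=1+\frac12+\dots+\frac1n$. We call $P$ ***Zipfian*** if its $k$-th most likely outcome has probability $1/(kH_{|S|})$ for $1\le k\le|S|$. This is the assumption made in FPT's Appendix A.1.

**Definition 1 ($\varepsilon$-accuracy)** *An estimate $\hat x$ of $x>0$ has uncertainty $u(\hat x)=|\hat x-x|/x$. It is $\varepsilon$-accurate if $\mathbb E[u(\hat x)^2]\le\varepsilon^2$.*

For an unbiased estimate, this says that the standard deviation divided by the mean is at most $\varepsilon$, which is the criterion in both of FPT's lemmas. It implies $\mathbb E[u(\hat x)]\le\varepsilon$ by the Cauchy–Schwarz inequality.

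**Definition 2 ($\varepsilon$-optimality)** *The $\varepsilon$-optimal number of walks is the least $N$ such that, for every pair of distinct nodes, $\hat h$ and each $\hat P(\sigma)$ with $\sigma\in S$ are $\varepsilon$-accurate.*

FPT solve for $N$ as a real number. Accordingly, upper bounds on the $\varepsilon$-optimal number are understood to be rounded up (see also Remark 2).

### 2.1 The Original Proof

FPT's argument has three parts.

1. Popoviciu's inequality bounds the variance of the hitting time. This gives the first term of (1).
2. The binomial law of the path counts gives the relative error at each Zipf rank, which is then maximised over the ranks.
3. An asymptotic expansion of $H_{P^*}$ for $P^*\gg1$ turns that maximum into the second term of (1).

## 3 Unified Path Sampling

**Motivation** Hitting times and path probabilities are both averages of non-negative functions of the same outcome. This is the only property of them that we need.

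**Definition 3 (Path Statistic)** *A path statistic is a function $f:S\to[0,\infty)$ that is not identically zero. We write $\mu=\sum_{\sigma\in S}f(\sigma)P(\sigma)$ for its mean and $\hat\mu$ for its sample mean over the $N$ walks.*

The choice $f=\ell$ gives $\hat\mu=\hat h$, and the indicator of $\sigma$ gives $\hat\mu=\hat P(\sigma)$. If every outcome has probability at least $1/K$, then no path statistic can exceed $K$ times its own mean. This one inequality controls all the relative errors.

**Usage** The resulting rule for choosing $N$ is the following.

**Theorem 1 (Sampling Bound)** *Let $\varepsilon>0$. If $P$ is Zipfian and*

$$
N\ \ge\ \frac{P^*(\gamma+\ln P^*)}{\varepsilon^2}, \tag{2}
$$

*then $\hat\mu$ is $\varepsilon$-accurate for every path statistic. In particular, if the path distributions of $\mathcal H$ are Zipfian, the $\varepsilon$-optimal number of walks is at most the right-hand side of (2), and hence at most (1).*

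The proof has no separate step for hitting times. It uses neither Popoviciu's inequality, nor the binomial law, nor an asymptotic approximation.

**Remark 1** The Zipfian assumption enters only through its consequence $\min_{\sigma\in S}P(\sigma)\ge1/(P^*H_{P^*})$. Theorem 1 therefore holds for every distribution with this lower bound. For the hitting time, no assumption is needed: since $\ell\le L\le Lh$, the calculation in Appendix A.1 applies with $K=L$ and gives $\mathbb E[u(\hat h)^2]\le(L-1)/N$ on every hypergraph.

## 4 Scope of the Sampling Bound

**Motivation** Read literally, FPT's Definitions 2 and 3 and Theorem 1 make no distributional assumption and ask for $\mathbb E[U]\le\varepsilon$, where

$$
U:=\max_{\sigma\in S}u\big(\hat P(\sigma)\big).
$$

No proof can establish that reading. Each of its two differences from the setting of FPT's proof is enough to make (1) false.

**Theorem 2 (Necessity of the Conventions)** *Fix $0<\varepsilon<1$ and let $L=1$.*

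*(i) For every $d\ge2$ and every $N_0$, there is a database hypergraph with $d$ labels and an outcome $\sigma$ such that $\mathbb E[u(\hat P(\sigma))]>\varepsilon$ for all $N\le N_0$.*

*(ii) For every $d>4/(1-\varepsilon)^2$, there is a database hypergraph with $d$ labels, all of whose path distributions are Zipfian, such that $\mathbb E[U]>\varepsilon$ for all $N\le\frac18\,dH_d\ln d$.*

Part (i) rules out any distribution-free bound in terms of $d$, $L$ and $\varepsilon$. In part (ii) we have $P^*=d+1$. For fixed $\varepsilon$, the bound (1) then grows like $d\ln d$, whereas order $d\ln^2d$ walks are necessary.

**Usage** When the largest error matters, one more logarithmic factor is enough.

**Theorem 3 (Simultaneous Accuracy)** *Let $0<\varepsilon\le1$. If $P$ is Zipfian and*

$$
N\ \ge\ \frac{4P^*H_{P^*}\ln(2P^*)}{\varepsilon^2},
$$

*then $\mathbb E[u(\hat h)]\le\mathbb E[U]\le\varepsilon$.*

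By Theorem 2(ii), the order $P^*\ln^2P^*$ cannot be improved in general for fixed $\varepsilon<1$.

## 5 Example

After clustering, FPT's university example has $d=2$ and $L=4$, so $P^*=31$. Under the Zipfian assumption, every path statistic is at most $K=31H_{31}\approx124.84$ times its mean. Its variance divided by its squared mean is thus at most $K-1\approx123.84$, just below $31(\gamma+\ln31)\approx124.35$.

For $\varepsilon=0.1$, Theorem 1 shows that $12{,}435$ walks suffice. The same walks also give an $\varepsilon$-accurate estimate of the probability of reaching $v_j$, or of the mean number of times a given label occurs in the outcome, whenever these are positive. The first term of (1) is only $225$ here. It can exceed the second term only when $d=1$, so its removal mainly benefits the proof.

## 6 Related Work

**Motif Finding** Sarkar, Moore, and Prakash (2008) estimated truncated hitting times by sampling. Kok and Domingos (2010) combined such estimates with path distributions to find motifs. The bound (1), the Zipfian model, the count $P^*$ and the use of second moments for this problem are due to FPT. Theirs is the only earlier proof of (1) that we know. The same authors later studied the mining of more general patterns (Feldstein, Phillips, and Tsamoura 2024); we make no comparison with the results of that paper.

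**Monte Carlo Estimation** Our tools are classical. The estimate $\mathrm{Var}[X]\le\mu(M-\mu)$ for $0\le X\le M$ with mean $\mu$, which we rederive in one line, is a special case of the inequality of Bhatia and Davis (2000). It is standard in relative-error sampling (see, e.g., Dagum et al. 2000). Our contribution is to notice that a single ratio $M/\mu$ serves for every quantity in FPT's theorem and yields their constant without approximation. Theorem 2(ii) uses the usual second-moment argument for coupon collecting. Theorem 3 uses the exponential-moment method for maxima (Boucheron, Lugosi, and Massart 2013, Section 2.5).

## 7 Conclusion

The sampling bound behind PRISM follows from the fact that, under a Zipfian law, a path statistic is at most $P^*H_{P^*}$ times its mean. This gives one exact proof for hitting times and path probabilities together. Controlling the largest error over all paths costs a further factor of order $\ln P^*$. It would be useful to identify natural classes of hypergraphs that satisfy the weaker hypothesis of Remark 1.

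## A Proofs

### A.1 Proof of Theorem 1 (Sampling Bound)

*Proof.* Put $K=P^*H_{P^*}$. Since $P$ is Zipfian and $|S|\le P^*$, every outcome in $S$ has probability at least $1/K$. The sum $\mu=\sum_\sigma f(\sigma)P(\sigma)$ is at least each of its terms, so $f\le K\mu$, and hence $\mathbb E[f^2]\le K\mu^2$. As the walks are independent,

$$
\mathbb E[u(\hat\mu)^2]=\frac{\mathbb E[f^2]-\mu^2}{N\mu^2}\le\frac{K-1}{N}=\frac{P^*H_{P^*-1}}{N}\le\frac{P^*(\gamma+\ln P^*)}{N}\le\varepsilon^2 .
$$

The second inequality holds because $H_{n-1}-\ln n$ increases to $\gamma$, its increments being $\frac1n-\ln(1+\frac1n)>0$. Taking $f=\ell$ and the indicators of the outcomes gives the bound on the $\varepsilon$-optimal number. $\square$

**Remark 2** For $\varepsilon\le1/\sqrt2$, the bound holds even without rounding up. By the trapezoid rule, the increments above are at least $\frac12\big(\frac1n-\frac1{n+1}\big)$. Summing over $n\ge P^*$ gives $P^*(\gamma+\ln P^*)\ge K-\frac12$. The right-hand side of (2) is then at least $\lceil(K-1)/\varepsilon^2\rceil$, and the proof shows that this many walks suffice.

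### A.2 Proof of Theorem 2 (Necessity of the Conventions)

*Proof.* Given positive integers $m_1,\dots,m_d$, choose $r$ with $2^r\ge\max_km_k$. Form a database on two constants $a,b$ that contains, for each $k$, exactly $m_k$ distinct atoms $R_k(a,b,c_1,\dots,c_r)$ with $c_1,\dots,c_r\in\{a,b\}$. Its hypergraph has two nodes, joined by $m_k$ hyperedges with label $R_k$.

Let the walk choose a hyperedge uniformly and cross to the other node. In either direction, the outcome is $R_k$ with probability $p_k=m_k/\sum_sm_s$. If no walk sees $R_k$, then $\hat P(R_k)=0$ and its uncertainty is $1$.

(i) Take $m_1=1$ and $m_2=\dots=m_d=M$, where $M>N_0/(1-\varepsilon)$. For $N\le N_0$,

$$
\mathbb E\big[u(\hat P(R_1))\big]\ge(1-p_1)^N\ge1-N_0/M>\varepsilon .
$$

(ii) Take $m_k=d!/k$, so that $p_k=1/(kH_d)$ is Zipfian. Let $N\le\frac18dH_d\ln d$, and let $Z$ count the unseen labels. At least $d/2$ labels have $p_k\le q:=2/(dH_d)$, and $q\le\frac12$ because $d>4$. Using $1-q\ge\exp(-2q)$, we get

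$$
\mathbb E[Z]\ge\frac d2\exp(-2qN)\ge\frac{\sqrt d}{2}.
$$

For $k\ne s$ we have $(1-p_k-p_s)^N\le(1-p_k)^N(1-p_s)^N$. The indicators that make up $Z$ thus have non-positive covariances, so $\mathrm{Var}[Z]\le\mathbb E[Z]$. Chebyshev's inequality gives $\Pr[Z=0]\le1/\mathbb E[Z]\le2/\sqrt d$. Therefore

$$
\mathbb E[U]\ge\Pr[Z\ge1]\ge1-2/\sqrt d>\varepsilon. \qquad\square
$$

### A.3 Proof of Theorem 3 (Simultaneous Accuracy)

*Proof.* The first inequality follows from $|\hat h-h|\le\sum_\sigma\ell(\sigma)\,|\hat P(\sigma)-P(\sigma)|\le Uh$.

For the second, put $K=P^*H_{P^*}$ and $\lambda=\varepsilon N/(2K)$. Fix $\sigma\in S$, and write $p=P(\sigma)\ge1/K$ and $Y_\sigma=\hat P(\sigma)/p-1$. The numbers $t=\pm\lambda/(Np)$ satisfy $|t|\le1$, so $\exp(t)-1-t\le t^2$. Since $N\hat P(\sigma)$ is binomial with parameters $N$ and $p$,

$$
\begin{aligned}
\mathbb E[\exp(\pm\lambda Y_\sigma)]&=\big(1+p(\exp(t)-1)\big)^N\exp(-Npt)\\
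&\le\exp\big(Np(\exp(t)-1-t)\big)\le\exp(Npt^2)\le\exp(\lambda\varepsilon/2).
\end{aligned}
$$

By Jensen's inequality,

$$
\exp\big(\lambda\,\mathbb E[U]\big)\le\sum_{\sigma\in S}\mathbb E\big[\exp(\lambda Y_\sigma)+\exp(-\lambda Y_\sigma)\big]\le2P^*\exp(\lambda\varepsilon/2).
$$

Taking logarithms and using the assumption on $N$ gives

$$
\mathbb E[U]\le\frac{2K\ln(2P^*)}{\varepsilon N}+\frac\varepsilon2\le\varepsilon. \qquad\square
$$
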